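\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{pro}[thm]{Proposition}
\newcommand{\E}{\mathbb E}
\newcommand{\Ss}{\mathcal S}
\newcommand{\G}{\mathcal G}
\newcommand{\F}{\mathcal F}
\newcommand{\J}{\mathcal J}
\newcommand{\PP}{\mathcal P}
\newcommand{\LL}{\mathcal L}
\newcommand{\A}{\mathsf A}
\newcommand{\eps}{\varepsilon}
\newcommand{\sign}{\operatorname{sign}}

\title{Breaking the Curse of Horizon without Learning the Density Ratio:\\
Value Realizability and Coverage Suffice for Stochastic Policies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Stationary density ratios remove the exponential variance of importance sampling, provided that they can be learned. We show that for stochastic policies it is enough that they are bounded. Suppose the action ratio of the target and behavior policies is bounded above and below, and the stationary state ratio of every policy is at most $C$. Then any class $\F$ containing the target's $Q$-function yields an $\eps$-accurate estimate from $\tilde O(\mathrm{poly}(H)\log|\F|/\eps^2)$ steps of trajectory data, where $H$ is the effective horizon or the mixing time. We need no ratio class, no Bellman completeness and no bound on transition densities. The same rate holds for learning the best policy with bounded action ratios, when only its $Q$-function is realizable. For a misspecified class, the bias can be reduced to any fraction $\eta$ of the approximation error at a cost of $H^{K\log(1/\eta)}$. We prove that the best exponent $K$ in this guarantee is $\exp(\exp(\Theta(C)))$.
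\end{abstract}

\section{Introduction}

Off-policy estimation asks for the long-run reward of a target policy, given data logged under a behavior policy. Importance sampling (IS) solves this problem with no model of the environment, but its weight is a product over time and its variance can be exponential in the horizon. Liu, Li, Tang and Zhou~\cite{liu} named this the curse of horizon. They observed that one ratio of stationary state distributions can replace the product, and that this ratio may stay bounded however long the horizon is. They proposed a method for learning it, and asked which conditions make long-horizon estimation tractable.

Their approach uses two different properties of the ratio: it is bounded, and it can be modeled. The first describes the data, while the second is prior knowledge that we may not have. Later work suggested that boundedness without such knowledge is of little use. Even when the ratios are bounded and the value function lies in a known small class, estimation can be intractable from independent transitions~\cite{foster}. For a deterministic target, it can take exponentially many whole trajectories~\cite{jia}.

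In this work, we show that the answer changes for stochastic targets. Assume that the action ratio lies in $[1/B,B]$ and that all stationary state ratios are at most $C$. For fixed $B$ and $C$, we obtain the following.
\begin{itemize}
\item Realizability of the target's $Q$-function gives the parametric rate $1/\eps^2$, up to logarithms, with a polynomial dependence on the horizon (Theorem~\ref{thm:main}). The number of states does not enter. The theorem also covers misspecified classes, including the trivial class.
\item Realizability of a single optimal $Q$-function gives the same rate for optimizing over all policies with action ratios in $[1/B,B]$ (Theorem~\ref{thm:opt}).
\item The degree of the polynomial is doubly exponential in $C$, and no estimator can satisfy Theorem~\ref{thm:main} with a degree that is less than doubly exponential (Theorem~\ref{thm:lower}). The degree is an absolute constant when the action ratio is within $1/(4C)$ of one.
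\end{itemize}

The main step is a structural fact about Markov decision processes. Bounded stationary ratios force advantage functions to be bounded \emph{on average}, by a constant that does not depend on the horizon. As a result, the off-policy Bellman equation has an approximate inverse that multiplies only a constant number of action ratios. We use this inverse to build a mini-max loss whose discriminators come from the value class itself.

\section{Background}

\paragraph{Problem Definition}
Consider a Markov decision process (MDP) with finite, arbitrarily large state and action spaces, and rewards $r_t\in[0,1]$ with mean $r(s_t,a_t)$. The behavior policy $\pi_0$ and the target policy $\pi$ are known. Call a stationary policy \emph{positive} if it gives positive probability to every available action. We take $\pi_0$ to be positive, by deleting the actions it never uses. Write $P_{\pi'}$ and $r_{\pi'}$ for the transition matrix and mean reward of a policy $\pi'$, and put $P=P_{\pi_0}$ and $\bar r=r_{\pi_0}$.

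We first treat the average reward. We assume that $P$ is irreducible, with stationary distribution $\mu$, and that
\[
\max_s\|P^\tau(s,\cdot)-\mu\|_{\rm TV}\le 1/4
\]
for an integer $\tau$. Every positive policy $\pi'$ then has a unique stationary distribution $d_{\pi'}>0$ and an average reward $R_{\pi'}=d_{\pi'}r_{\pi'}$. We observe one trajectory of $N$ steps under $\pi_0$, from any initial state, and want to estimate $R_\pi$. Throughout, $\langle f,g\rangle=\sum_s\mu(s)f(s)g(s)$, and $\|\cdot\|$ is the $L^1(\mu)$ norm or the operator norm it induces.

\paragraph{Bellman Equation}
The value functions of $\pi$ are defined, up to a common constant, by
\[
V^\pi-P_\pi V^\pi=r_\pi-R_\pi,\qquad Q^\pi(s,a)=r(s,a)-R_\pi+\E[V^\pi(s')\mid s,a].
\]
For a function $Q$ and a policy $\pi'$, let $\A^{\pi'}Q(s)=\sum_a(\pi'(a|s)-\pi_0(a|s))Q(s,a)$. We will only need to model $g^\star=\A^\pi Q^\pi$, the advantage of $\pi$ over $\pi_0$.

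\paragraph{Overlap and Coverage}
Let $\beta(a|s)=\pi(a|s)/\pi_0(a|s)$ and $\beta_t=\beta(a_t|s_t)$. For constants $B\ge2$ and $C\ge1$, we assume
\begin{align}
&1/B\le\beta(a|s)\le B&&\text{for all }s,a,\tag{O}\label{O}\\
&d_{\pi'}(s)\le C\mu(s)&&\text{for all $s$ and all positive }\pi'.\tag{C}\label{C}
\end{align}
Condition \eqref{O} holds, for example, for two softmax policies with bounded logits. Condition \eqref{C} is all-policy concentrability~\cite{munos,chen}, imposed on states. It holds, for example, for a buffer driven by an arbitrary exogenous process, if under $\pi_0$ each buffer level has probability at least $1/C$ given the exogenous state. The estimator is given $B$, $C$ and $\tau$.

\paragraph{The Curse of Horizon}
IS over a window of length about $\tau$ uses the weight
\[
\prod_t\beta_t=\sum_I\prod_{t\in I}(\beta_t-1),
\]
where $I$ ranges over all subsets of the window. This weight can be exponential in $\tau$. In contrast, the terms with $|I|\le k$ have total size only $(B\tau)^{O(k)}$. We show that these terms, suitably damped, suffice to compare two candidate value functions, with $k$ independent of both $\tau$ and $\eps$.

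\section{Off-Policy Estimation via Low-Degree Importance Weights}

Let $\Delta=P_\pi-P$, $u=r_\pi-\bar r$, and $\pi_x=\pi_0+x(\pi-\pi_0)$ for $x\in[0,1]$. Define a linear operator by
\[
\Gamma_xf=\Delta V,\qquad\text{where}\quad V-P_{\pi_x}V=f-d_{\pi_x}f.
\]
This is well defined because $\Delta$ annihilates constants. The operator $\Gamma=\Gamma_0$ involves a single action ratio:
\[
\Gamma f(s)=\sum_{t\ge1}\E_{\pi_0}[(\beta_0-1)f(s_t)\mid s_0=s].
\]
Since $g^\star=u+\Delta V^\pi$, the Bellman equation reads $V^\pi-PV^\pi=\bar r+g^\star-R_\pi$. Hence
\begin{equation}\label{eq:fixed}
R_\pi=\mu(\bar r+g^\star),\qquad g^\star=u+\Gamma(\bar r+g^\star).
\end{equation}
A candidate $g$ therefore has the residual
\begin{equation}\label{eq:res}
\rho_g:=u+\Gamma(\bar r+g)-g=(I-\Gamma)(g^\star-g).
\end{equation}
To recover the error $g^\star-g$ from this residual, we need to invert $I-\Gamma$.

\subsection{A Horizon-Free Inverse}

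In the supremum norm, $\Gamma$ can be as large as the horizon. In $L^1(\mu)$ it cannot. All proofs are in the appendices.

\begin{thm}\label{thm:sens}
Assume \eqref{O} and \eqref{C}, and let $L=(6B)^{3BC}$. Then
\[
\text{(a)}\quad\|\Gamma_x\|\le L\ \text{ for all }x\in[0,1],\qquad\qquad
\text{(b)}\quad\|\Gamma\|\le2C\|\beta-1\|_\infty.
\]
\end{thm}

A natural attempt at a proof is to tilt the policy toward the actions of positive advantage and note that the gain in reward is bounded. This fails, because the tilted policy may stop visiting the states where the advantage is large, and \eqref{C} gives no direct lower bound on visitation. We instead construct many tilted policies at once, by a fixed-point argument, so that their stationary distributions average exactly to $\mu$.

The series $\sum_i\Gamma^i$ may still diverge. However, part (a) shows that $(I-z\Gamma)^{-1}$ is analytic in a fixed neighborhood of $[0,1]$, so it can be continued from $z=0$ to $z=1$. For $\eta\in(0,1/2]$, set
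\begin{equation}\label{eq:q}
k=\big\lceil2e^{4L}\big(5L+\log\tfrac1\eta\big)\big\rceil,\qquad
\varphi(v)=-\frac{\log(1-(1-e^{-4L})v)}{4L},\qquad
q(\Gamma)=\sum_{i=0}^k\omega_i\Gamma^i,
\end{equation}
where $\omega_i$ is the sum of the Taylor coefficients of $\varphi^i$ up to degree $k$. Since $\varphi$ is a probability generating function, $\omega_i\in[0,1]$.

\begin{lem}\label{lem:inverse}
Under \eqref{O} and \eqref{C}, we have $\|I-q(\Gamma)(I-\Gamma)\|\le\eta/8$.
\end{lem}

\subsection{Average Reward Case}

Let $\G$ be a finite class of functions $\Ss\to[-G,G]$, where $\Ss$ is the state space and $G\ge1$. For a discriminator $\phi:\Ss\to[-1,1]$, define $\LL(g,\phi)=\langle\phi,q(\Gamma)\rho_g\rangle$. By \eqref{eq:res} and Lemma~\ref{lem:inverse},
\begin{equation}\label{eq:loss}
|\LL(g,\phi)-\langle\phi,g^\star-g\rangle|\le\tfrac\eta8\|g^\star-g\|.
\end{equation}
The error in \eqref{eq:loss} is \emph{relative}. This is why one degree $k$ serves for every accuracy $\eps$.

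To estimate $\LL$, let $m=\tau\lceil(k+1)\log_2(32\tau)+\log_2(6G/\eps)\rceil$. For a sequence $y$ indexed by time, put
\begin{equation}\label{eq:emp}
(\hat\Gamma y)_t=(\beta_t-1)\sum_{j=1}^my_{t+j},\qquad
\hat\rho_{g,t}=(\beta_t-1)r_t+\big(\hat\Gamma(r+g)\big)_t-g(s_t),
\end{equation}
where $(r+g)_t=r_t+g(s_t)$. Let $\hat\E$ denote the average over the times $t_j=j(k+3)m$ for $1\le j\le n$, where $n=\lfloor N/((k+3)m)\rfloor-1$. With $\Phi=\{\sign(g-g'):g,g'\in\G\}\cup\{1\}$, our estimator is
\[
\hat\LL(g,\phi)=\hat\E\big[\phi(s_t)(q(\hat\Gamma)\hat\rho_g)_t\big],\qquad
\hat g\in\arg\min_{g\in\G}\max_{\phi\in\Phi}|\hat\LL(g,\phi)|,\qquad
\hat R=\hat\E[r_t+\hat g(s_t)]+\hat\LL(\hat g,1).
\]

\begin{thm}\label{thm:main}
Assume \eqref{O} and \eqref{C}. Let $K=c_0e^{5L}$, where $c_0$ is an absolute constant, and let $\mathrm{opt}=\min_{g\in\G}\|g-g^\star\|$. For $\eps,\eta,\delta\in(0,1/2]$, suppose
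\[
N\ge\Big(\tau\log\frac{4G}{\eta\eps}\Big)^{K\log(1/\eta)}\;\frac{G^2\log(2|\G|/\delta)}{\eps^2}.
\]
Then, with probability at least $1-\delta$,
\[
|\hat R-R_\pi|\le\eta\cdot\mathrm{opt}+\eps,\qquad
\|\hat g-g^\star\|\le(3+\eta)\,\mathrm{opt}+\eps.
\]
If $\|\beta-1\|_\infty\le1/(4C)$, the same holds with an absolute constant $K$, on taking $k=\lceil\log_2(8/\eta)\rceil$ and all $\omega_i=1$.
\end{thm}

Neither approximation factor depends on the horizon. When $g^\star\in\G$, we take $\eta=1/2$ and obtain the parametric rate up to logarithms. At the other extreme, we can take $\G=\{0\}$. Then $\mathrm{opt}=\|u+\Gamma_1r_\pi\|\le1+L$, so $(\tau\log(2/\eps))^{O_{B,C}(\log(1/\eps))}$ steps give accuracy $\eps$ with no function class at all. In this case the estimator reads only $(\beta_t,r_t)$, so the state need not be observed.

\subsection{Discounted Reward Case}

Let $\gamma<1$ and $H=1/(1-\gamma)$. Here $R_\pi$ and $d_\pi$ denote the normalized discounted reward and visitation distribution, starting from a distribution $d_0$. As in~\cite{liu}, consider the MDP that restarts from $d_0$ with probability $1-\gamma$ after each step, restricted to its reachable states. Its stationary distributions, average rewards and $Q$-functions are the discounted ones of the original MDP. We may take $\tau=\lceil2H\rceil$, because $\gamma^{2H}\le1/4$. A trajectory of this MDP is obtained by cutting independent trajectories at geometric times and concatenating them. Applying Theorem~\ref{thm:main} to $\G=\{\A^\pi Q:Q\in\F\}$ gives the following.

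\begin{cor}
Assume \eqref{O}, and \eqref{C} for the discounted visitation distributions. Let $\F$ be a finite class of functions with values in $[0,H]$ that contains $Q^\pi$. Then
\[
\big(3H\log(8H/\eps)\big)^{K}\,H^2\eps^{-2}\log(2|\F|/\delta)
\]
steps of trajectory data suffice to estimate $R_\pi$ within $\eps$ with probability at least $1-\delta$.
\end{cor}

\subsection{Policy Optimization}

Let $\Pi_B$ be the set of all policies satisfying \eqref{O}, and let $R^\star=\max_{\pi'\in\Pi_B}R_{\pi'}$. The optimality equation
\begin{equation}\label{eq:optimality}
Q^\star(s,a)=r(s,a)-R^\star+\E[V^\star(s')\mid s,a],\qquad
V^\star(s)=\max_{\pi'\in\Pi_B}\sum_a\pi'(a|s)Q^\star(s,a)
\end{equation}
has a solution~\cite[Chapter~8]{puterman}. The difference between two candidates for $Q^\star$ can be linearized through a policy in $\Pi_B$ that is computable from the pair. Lemma~\ref{lem:inverse} applies to that policy, which leads to the next result.

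\begin{thm}\label{thm:opt}
Assume \eqref{C}. Let $\F$ be a finite class of functions with values in $[-G,G]$ that contains a solution $Q^\star$ of \eqref{eq:optimality}. For $\eps,\delta\in(0,1/2]$, there is an algorithm that uses
\[
\big(\tau\log(8G/\eps)\big)^{K}\,G^2\eps^{-2}\log(2|\F|/\delta)
\]
steps and, with probability at least $1-\delta$, returns $\hat\pi\in\Pi_B$ with $R_{\hat\pi}\ge R^\star-\eps$.
\end{thm}

\subsection{Further Theoretical Analysis}

For fixed $B$, our exponent is $K=\exp(\exp(O(C)))$. One exponential comes from Theorem~\ref{thm:sens} and the other from analytic continuation. Both are necessary. Call an estimator \emph{$\eps$-accurate} on a family of MDPs if, on each of them, its error is at most $\eps$ with probability at least $3/4$.

\begin{thm}\label{thm:lower}
Let the actions be $\pm1$, with $\pi_0(+1|s)=1/2$ and $\pi(+1|s)=3/4$, so that \eqref{O} holds with $B=2$. There are absolute constants $c,C_0>0$ such that the following holds for $C\ge C_0$, $\eps\le\eps_0(C)$ and $H\ge H_0(C,\eps)$. Any estimator that is $\eps$-accurate on all discounted MDPs with effective horizon $H$ that satisfy \eqref{C} needs at least
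\[
H^{\exp(\exp(cC))\log(1/\eps)}
\]
trajectories, even if they are infinitely long.
\end{thm}

Suppose Theorem~\ref{thm:main} held for some estimator with exponent $K'$. With $\G=\{0\}$, it would give accuracy $\eps$ from $H^{K'\log(2(1+L)/\eps)+o(1)}$ trajectories. Letting $H\to\infty$ and then $\eps\to0$ shows that $K'\ge\exp(\exp(cC))$. So for $B=2$ the best exponent is $\exp(\exp(\Theta(C)))$.

Our two assumptions are also needed.

\begin{pro}\label{pro:needed}
In each of the following discounted settings, any $10^{-2}$-accurate estimator needs $e^{\Omega(H)}$ trajectories.
\begin{enumerate}
\item[(a)] Condition \eqref{C} holds with $C=8$, and $\beta\le2$, but the target is deterministic.
\item[(b)] Condition \eqref{O} holds with $B=2$, but \eqref{C} is replaced by $1/3\le d_\pi/\mu\le3$ for the target alone.
\end{enumerate}
\end{pro}

Since $\|g^\star\|\le H$ always holds, Theorem~\ref{thm:main} would give the bound $e^{O(\log^2H)}$ in these settings. It therefore fails in both. The example for (b) is a walk on a circle, like the motivating example of~\cite{liu}, with the position hidden in a large state space.

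\section{Related Work}

The error bound of Liu et al.~\cite{liu} uses a ratio class together with a discriminator class containing the value function. This line was developed in~\cite{uehara,kallus}, among others. Van der Laan and Kallus showed that a realizable ratio class suffices without completeness~\cite{fore}, and used learned ratios to stabilize fitted $Q$-evaluation~\cite{wfqe}. These results need coverage of the target only, but they all model the ratio.

Without a ratio class, standard guarantees assume Bellman completeness~\cite{chen}. Xie and Jiang~\cite{xie} removed that assumption with a tournament between pairs of candidates, an idea we also use. Their bound is polynomial in the coverage constant, but it requires every transition distribution to have a bounded density with respect to $\mu$. This is much stronger than \eqref{C}. Foster et al.~\cite{foster} proved that concentrability and realizability do not suffice for independent transitions. Jia et al.~\cite{jia} proved an exponential lower bound for trajectories, with a deterministic target and concentrability polynomial in $H$. Trajectories are known to help when the values of \emph{all} policies are linear~\cite{tkachuk}. Our results need one realizable function from an arbitrary class. With no class at all, and under mixing and one-sided overlap only, Hu and Wager~\cite{hu} found a minimax sample size that is exponential in the mixing time.

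Expansions in $\pi-\pi_0$ appear in $Q(\lambda)$~\cite{harutyunyan}, Taylor expansion policy optimization~\cite{tang} and the differences-in-$Q$ estimator~\cite{farias}. Their convergence guarantees require the two policies to differ by $O(1/H)$. Theorem~\ref{thm:sens}(b) replaces this radius by one of order $1/C$.

Several of our tools come from other areas. Continuation along a thin strip follows Barvinok~\cite{barvinok}, and the sign discriminators follow Yatracos~\cite{yatracos}. Theorem~\ref{thm:sens} is analogous to length-independent bounds for regular branching programs~\cite{brry,lee} and for balanced averaging systems~\cite{hendrickx}, with $C$ in place of the number of states. Its quantile construction resembles posterior matching~\cite{shayevitz}. In the lower bound, hiding a small system in a large state space is standard~\cite{foster,jia}. The recursive amplifier is in the spirit of the coin problem~\cite{brody} and of nested hysteresis~\cite{owen}.

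\section{Conclusions}

For stochastic policies, bounded stationary ratios break the curse of horizon even when they are never estimated. One realizable value function then gives a near-parametric rate for both evaluation and optimization. The result is information-theoretic: unless the two policies are close, the exponent is far too large for practical use, and we report no experiments. Our lower bound shows that this exponent is unavoidable once misspecification is allowed. We have not determined whether it can be lowered under exact realizability.

\appendix

\section{Proofs of the Upper Bounds}

\begin{proof}[Proof of Theorem~\ref{thm:sens}]
Fix $x$ and $f$. Let $V$ solve $V-P_{\pi_x}V=f-d_{\pi_x}f$, and let $g=\Gamma_xf=\Delta V$. For $\sigma:\Ss\to\mathbb R$, put $\pi_\sigma(\cdot|s)=\pi_0(\cdot|s)+\sigma(s)(\pi-\pi_0)(\cdot|s)$. If this is a positive policy, its stationary distribution $d_\sigma$ satisfies
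\begin{equation}\label{eq:pd}
(d_\sigma-d_{\pi_x})f=d_\sigma(V-P_{\pi_x}V)=d_\sigma(P_{\pi_\sigma}-P_{\pi_x})V=\sum_sd_\sigma(s)(\sigma(s)-x)g(s).
\end{equation}

\emph{Splitting $\mu$.}
Let $\Sigma$ be a compact interval such that $\pi_\sigma$ is positive for all $\sigma:\Ss\to\Sigma$. For each $s$, let $\kappa_s:[0,1)\to\Sigma$ be a step function with integral zero. Fix an integer $M$.

Given $\sigma_1,\dots,\sigma_M:\Ss\to\Sigma$ and a state $s$, divide $[0,1)$ into consecutive half-open intervals $I_1(s),\dots,I_M(s)$ with lengths proportional to $d_{\sigma_1}(s),\dots,d_{\sigma_M}(s)$. Let $\sigma_i'(s)$ be the mean of $\kappa_s$ over $I_i(s)$. The lengths are positive and continuous in $(\sigma_i)$, so $(\sigma_i)\mapsto(\sigma_i')$ is a continuous map of $\Sigma^{M|\Ss|}$ into itself. By Brouwer's theorem it has a fixed point, at which we write $d_i=d_{\sigma_i}$.

Since $\int\kappa_s=0$, we have $\sum_id_i(s)\sigma_i(s)=0$ for all $s$. Therefore
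\[
\sum_id_i=\sum_id_i\big(P+\mathrm{diag}(\sigma_i)\Delta\big)=\Big(\sum_id_i\Big)P,
\]
and so $\sum_id_i=M\mu$. By \eqref{C},
\begin{equation}\label{eq:short}
|I_i(s)|=\frac{d_i(s)}{M\mu(s)}\le\frac CM.
\end{equation}
Given numbers $\lambda_1,\dots,\lambda_M$, let $\lambda^s(v)=\lambda_i$ for $v\in I_i(s)$. Summing \eqref{eq:pd} over $i$ gives
\begin{equation}\label{eq:master}
\frac1M\sum_i\lambda_i(d_i-d_{\pi_x})f=\sum_s\mu(s)g(s)\int_0^1\lambda^s(v)(\kappa_s(v)-x)\,dv.
\end{equation}
Below, $e_s=1$ if $g(s)\ge0$, and $e_s=-1$ otherwise.

\emph{Part (a).}
Let $b=1/B$, $h=b/3$, $\theta=b/6$, $M=\lceil3BC\rceil$ and $\Sigma=[-b,1+b]$. For $\sigma\in\Sigma$, condition \eqref{O} gives $1+\sigma(\beta-1)\ge b^2$, so the policies are positive. On $[0,h)$, let $\kappa_s=1+b$ if $e_s=1$ and $\kappa_s=-b$ if $e_s=-1$. On $[h,1)$, let $\kappa_s$ be the constant that makes its integral zero. This constant has absolute value at most $(1+b)h/(1-h)\le b$, so it lies in $\Sigma$. Then $e_s(\kappa_s-x)$ is at least $b$ on $[0,h)$ and at least $-2$ elsewhere.

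Take $\lambda_i=\theta^{i-1}$. By \eqref{eq:short}, the intervals have length at most $h$. Hence $\lambda^s(v+h)\le\theta\lambda^s(v)$, and $\int_h^1\lambda^s\le\theta\int_0^1\lambda^s$. It follows that
\[
e_s\int_0^1\lambda^s(\kappa_s-x)\ge\big(b(1-\theta)-2\theta\big)\int_0^1\lambda^s\ge\frac b2\,\theta^{M-1}.
\]
So the right side of \eqref{eq:master} is at least $\frac b2\theta^{M-1}\|g\|$. Since $|d_i-d_{\pi_x}|\le C\mu$, the left side is at most $\frac{C}{M(1-\theta)}\|f\|\le\frac b2\|f\|$. Thus $\|g\|\le(6B)^{M-1}\|f\|\le L\|f\|$.

\emph{Part (b).}
Let $x=0$, and let $\Sigma=[-b,b]$ for any $0<b<1/\|\beta-1\|_\infty$. Let $\kappa_s=e_sb$ on $[0,\frac12)$ and $\kappa_s=-e_sb$ on $[\frac12,1)$. Take $\lambda_i=\frac12-\frac i{M+1}$. These numbers sum to zero and have absolute value at most $\frac12$. As $\sum_id_i=M\mu$, the left side of \eqref{eq:master} is at most $\frac12\|f\|$. By \eqref{eq:short},
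\[
\lambda^s(v)-\lambda^s(v+\tfrac12)\ge\frac{M/(2C)-1}{M+1},
\]
so the right side is at least $\frac b2\cdot\frac{M/(2C)-1}{M+1}\|g\|$. Letting $M\to\infty$ gives $\|g\|\le(2C/b)\|f\|$, and the claim follows.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:inverse}]
If $V-P_{\pi_x}V=f-d_{\pi_x}f$, then $V-PV$ equals $f+x\Gamma_xf$ up to a constant. Hence $\Gamma_x=\Gamma(I+x\Gamma_x)$. This gives
\[
(I-x\Gamma)^{-1}=I+x\Gamma_x,\qquad I-z\Gamma=(I-x\Gamma)\big(I-(z-x)\Gamma_x\big).
\]
The $L^1(\mu)$ norm of a real matrix is the same over $\mathbb R$ and $\mathbb C$. By Theorem~\ref{thm:sens}(a), $\|(I-z\Gamma)^{-1}\|\le2(1+L)\le4L$ for all complex $z$ within $1/(2L)$ of $[0,1]$.

Let $\varrho=(1-e^{-1-4L})/(1-e^{-4L})$, so that $1/\varrho\le1-\frac12e^{-4L}$. For $|v|\le\varrho$, the number $1-(1-e^{-4L})v$ has positive real part and modulus in $[e^{-1-4L},2]$. Therefore
\[
|\mathrm{Im}\,\varphi(v)|\le\frac\pi{8L},\qquad-\frac1{4L}\le\mathrm{Re}\,\varphi(v)\le1+\frac1{4L},
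\]
and $\varphi(v)$ is within $1/(2L)$ of $[0,1]$. So $v\mapsto(I-\varphi(v)\Gamma)^{-1}$ is analytic and bounded by $4L$ on this disc. Its value at $v=1$ is $(I-\Gamma)^{-1}$. Since $\varphi(0)=0$, its Taylor polynomial of degree $k$ takes the value $q(\Gamma)$ at $v=1$. Cauchy's estimates give
\[
\|(I-\Gamma)^{-1}-q(\Gamma)\|\le4L\sum_{j>k}\varrho^{-j}\le8Le^{4L}\exp\big(-\tfrac k2e^{-4L}\big)\le8Le^{-L}\eta.
\]
Finally, multiply by $\|I-\Gamma\|\le2L$ and use $16L^2e^{-L}\le1/8$.
\end{proof}

The next lemma allows the last term of the residual to be a separate function. We need this for Theorem~\ref{thm:opt}.

\begin{lem}\label{lem:conc}
Assume \eqref{O}. Let $k\ge3$, $\omega_i\in[0,1]$, $|\phi|\le1$, $|g|,|g'|\le G$ and $\xi\in(0,1)$, and take $m=\tau\lceil(k+1)\log_2(32\tau)+\log_2(2G/\xi)\rceil$. Let $\rho=u+\Gamma(\bar r+g)-g'$, and define $\hat\rho$ by \eqref{eq:emp} with last term $g'(s_t)$. Then
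\[
\Pr\Big(\big|\hat\E[\phi(s_t)(q(\hat\Gamma)\hat\rho)_t]-\langle\phi,q(\Gamma)\rho\rangle\big|>\xi\Big)\le2\exp\Big(-\frac{n\xi^2}{512\,G^2(Bm)^{2k+2}}\Big).
\]
The same bound holds for $\hat\E[r_t+g(s_t)]-\mu(\bar r+g)$.
\end{lem}

\begin{proof}
Let $\mathcal H_t$ be the history up to and including $s_t$, and let $\tilde\Gamma=\Delta\sum_{j<m}P^j$. If $\E[y_t|\mathcal H_t]=f(s_t)$ for all $t$, then $\E[(\hat\Gamma y)_t|\mathcal H_t]=\tilde\Gamma f(s_t)$. Hence
\[
\E[(q(\hat\Gamma)\hat\rho)_t|\mathcal H_t]=\sum_{i=0}^k\omega_i\big[\tilde\Gamma^i(u-g')+\tilde\Gamma^{i+1}(\bar r+g)\big](s_t).
\]
Mixing gives $\|P^j-\mathbf 1\mu\|_\infty\le2\cdot2^{-\lfloor j/\tau\rfloor}$ for all $j$, and $\|P^m-\mathbf 1\mu\|_\infty\le2^{-m/\tau}$. Since $\|\Delta\|_\infty\le2$ and $\Delta\mathbf 1=0$, we get
\[
\|\Gamma\|_\infty,\|\tilde\Gamma\|_\infty\le8\tau,\qquad\|\Gamma^i-\tilde\Gamma^i\|_\infty\le i(8\tau)^i2^{-m/\tau}.
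\]
Let $Y_j=\phi(s_{t_j})(q(\hat\Gamma)\hat\rho)_{t_j}$, and condition on $\mathcal H_{t_j-m}$. Replacing $\tilde\Gamma$ by $\Gamma$, and the law of $s_{t_j}$ by $\mu$, gives
\[
\big|\E[Y_j|\mathcal H_{t_j-m}]-\langle\phi,q(\Gamma)\rho\rangle\big|\le8G(k+1)^2(8\tau)^{k+1}2^{-m/\tau}\le G(32\tau)^{k+1}2^{-m/\tau}\le\xi/2.
\]
The variable $Y_j$ uses only steps up to $t_j+(k+1)m$, so it is $\mathcal H_{t_{j+1}-m}$-measurable. Also $|\hat\rho_t|\le4BmG$, so $|Y_j|\le8G(Bm)^{k+1}$. The Azuma--Hoeffding inequality with deviation $\xi/2$ proves the first claim. The variables $r_{t_j}+g(s_{t_j})$ satisfy the same bounds on bias and size, which proves the second.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\xi=\eps/3$. There are at most $3|\G|^3$ statistics of the form $\hat\LL(g,\phi)$ or $\hat\E[r_t+g(s_t)]$. By Lemma~\ref{lem:conc} and a union bound, all are within $\xi$ of their population values with probability $1-\delta$, once
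\[
N\ge(Bm)^{O(k)}G^2\eps^{-2}\log(2|\G|/\delta).
\]
Put $\Lambda=\tau\log(4G/(\eta\eps))\ge2$. We have $k=O(Le^{4L}\log(1/\eta))$ and $Bm\le e^{O(L)}\Lambda^2\le\Lambda^{O(L)}$. So $(Bm)^{O(k)}\le\Lambda^{O(L^2e^{4L})\log(1/\eta)}$, and the stated $N$ suffices.

Work on this event. Let $\alpha=\eta/8$, let $g_0\in\G$ attain $\mathrm{opt}$, and let $E=\|\hat g-g^\star\|$. By \eqref{eq:loss}, $\max_\phi|\hat\LL(g_0,\phi)|\le(1+\alpha)\mathrm{opt}+\xi$. The choice of $\hat g$ then gives
\[
\max_\phi|\LL(\hat g,\phi)|\le(1+\alpha)\mathrm{opt}+2\xi.
\]
For $\phi=\sign(g_0-\hat g)$, we have $\langle\phi,g^\star-\hat g\rangle\ge\|g_0-\hat g\|-\mathrm{opt}\ge E-2\,\mathrm{opt}$. Using \eqref{eq:loss} again, $(1-\alpha)E\le(3+\alpha)\mathrm{opt}+2\xi$. Hence $E\le(3+\eta)\mathrm{opt}+\eps$. By \eqref{eq:fixed}, and by \eqref{eq:loss} with $\phi=1$,
\[
|\hat R-R_\pi|\le|\LL(\hat g,1)-\mu(g^\star-\hat g)|+2\xi\le\alpha E+2\xi\le\eta\cdot\mathrm{opt}+\eps.
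\]

If $\|\beta-1\|_\infty\le1/(4C)$, we may take $B=2$, and $\|\Gamma\|\le1/2$ by Theorem~\ref{thm:sens}(b). With all $\omega_i=1$, the operator $I-q(\Gamma)(I-\Gamma)=\Gamma^{k+1}$ has norm at most $\eta/8$. The argument above applies with $k=O(\log(1/\eta))$ and $m=O(\Lambda^2)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:opt}]
For $Q\in\F$, let $\pi_Q\in\Pi_B$ maximize $\A^{\pi'}Q(s)$ at every state, and put $g_Q=\A^{\pi_Q}Q$. For any pair $Q,Q'$,
\[
\A^{\pi_{Q'}}(Q-Q')\le g_Q-g_{Q'}\le\A^{\pi_Q}(Q-Q').
\]
So there is a statewise mixture $\pi_{Q,Q'}\in\Pi_B$ of $\pi_Q$ and $\pi_{Q'}$ with $\A^{\pi_{Q,Q'}}(Q-Q')=g_Q-g_{Q'}$.

Write $u^{\pi'}$ and $\Gamma^{\pi'}$ for $u$ and $\Gamma$ when the target is $\pi'\in\Pi_B$, and define
\[
\rho_Q^{\pi'}=u^{\pi'}+\Gamma^{\pi'}(\bar r+g_Q)-\A^{\pi'}Q.
\]
Equation \eqref{eq:optimality} gives $V^\star-PV^\star=\bar r+g_{Q^\star}-R^\star$ and $\A^{\pi'}Q^\star=u^{\pi'}+(P_{\pi'}-P)V^\star$. Hence $\rho_{Q^\star}^{\pi'}=0$ for every $\pi'$, and
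\begin{equation}\label{eq:optres}
\rho_Q^{\pi'}=\A^{\pi'}(Q^\star-Q)-\Gamma^{\pi'}(g_{Q^\star}-g_Q).
\end{equation}
Take $q$ from \eqref{eq:q} with $\eta=1/2$, and define two losses:
\[
\LL_1(Q,Q')=\big\langle\sign(g_{Q'}-g_Q),\,q(\Gamma^{\pi_{Q,Q'}})\rho_Q^{\pi_{Q,Q'}}\big\rangle,\qquad
\LL_2(Q,Q')=\mu\big(\rho_Q^{\pi_{Q'}}-\rho_Q^{\pi_Q}\big).
\]
Let $\xi=\eps/(10CL)$. Apply Lemma~\ref{lem:conc} with bound $2G$ and accuracy $\xi/2$, using $\omega=(1,0,\dots,0)$ for each of the two terms of $\LL_2$. By the same count as in the previous proof, the stated number of steps estimates all these losses within $\xi$ with probability $1-\delta$.

The algorithm picks the $Q$ that minimizes $\max_{Q',i}|\hat\LL_i(Q,Q')|$ and returns $\hat\pi=\pi_Q$. Both losses vanish when their first argument is $Q^\star$, so $|\LL_i(Q,Q^\star)|\le2\xi$ for $i=1,2$.

For $\pi'=\pi_{Q,Q^\star}$, the residual \eqref{eq:optres} equals $(I-\Gamma^{\pi'})(g_{Q^\star}-g_Q)$. Lemma~\ref{lem:inverse} and the bound on $\LL_1$ give $\|g_{Q^\star}-g_Q\|\le4\xi$.

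Let $\pi^\star=\pi_{Q^\star}$ and $f=(\A^{\pi^\star}-\A^{\hat\pi})Q^\star\ge0$. Since $\hat\pi$ is greedy for $Q$, we have $f\le(\A^{\pi^\star}-\A^{\hat\pi})(Q^\star-Q)$. By \eqref{eq:optres} and Theorem~\ref{thm:sens}(a),
\[
\mu f\le\LL_2(Q,Q^\star)+2L\|g_{Q^\star}-g_Q\|\le10L\xi.
\]
Finally, $f=V^\star-P_{\hat\pi}V^\star-r_{\hat\pi}+R^\star$. So $R^\star-R_{\hat\pi}=d_{\hat\pi}f\le C\mu f\le\eps$.
\end{proof}

\section{Proofs of the Lower Bounds}

In this appendix the actions are $\pm1$, the behavior policy is uniform, and the target does not depend on the state. For $F:\{\pm1\}^\ell\to\mathbb R$, write
\[
F(a)=\sum_I\hat F_I\prod_{t\in I}a_t,\qquad J_F(z)=\sum_I\hat F_Iz^{|I|}.
\]
Thus $J_F(z)$ is the mean of $F$ under independent actions of mean $z$. The target of Theorem~\ref{thm:lower} has $z=1/2$.

\subsection{From Functions of the Actions to MDPs}

Consider two layered MDPs, indexed by $\zeta=\pm1$, on the same states. Each runs for $m\le H/2$ steps with zero reward. It then enters one of two absorbing states, $\oplus$ with reward $1$ or $\ominus$ with reward $0$. We say that the pair \emph{encodes} $F:\{\pm1\}^m\to[-1,1]$ if each fixed action sequence $a$ leads to $\oplus$ with probability $\frac12+\frac\zeta4F(a)$.

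\begin{lem}\label{lem:hide}
Suppose a pair encodes $F$, and $|\E_\pi F|>8\eps$. Then there is a family of MDPs, with the same bounds on state ratios as the pair, on which any $\eps$-accurate estimator needs at least $1/(4\E_{\pi_0}F^2)$ trajectories.
\end{lem}

\begin{proof}
Attach to each nonabsorbing state a tag from $\{1,\dots,N_0\}$, drawn uniformly and afresh at each step. Then rename the states of each layer by an arbitrary bijection. A policy that reads tags induces a randomized policy in the original MDP, so the bounds on state ratios are unchanged.

The values of $\pi$ for $\zeta=\pm1$ differ by $\gamma^m|\E_\pi F|/2>2\eps$, since $\gamma^m\ge1/2$. Choose the bijections uniformly at random. An $\eps$-accurate estimator identifies $\zeta$ with probability at least $3/4$, so the two laws of the data have total variation distance at least $1/2$.

With $n$ trajectories, the tags in each layer are distinct except with probability $mn^2/N_0$. When they are distinct, the observed names form uniform tuples of distinct names, independent of $\zeta$, the actions and the absorbing states. For one trajectory, the KL divergence between the two laws of the actions and the absorbing state is at most $\frac43\E_{\pi_0}F^2$. By Pinsker's inequality, the total variation distance is at most
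\[
\sqrt{\tfrac23n\,\E_{\pi_0}F^2}+mn^2/N_0.
\]
This is less than $1/2$ if $n<1/(4\E_{\pi_0}F^2)$ and $N_0$ is large.
\end{proof}

Fix an even number $W$ of \emph{sites}. A \emph{step} is a pair $(M^+,M^-)$ of stochastic matrices on the sites whose average is doubly stochastic. A \emph{program} starts at a uniform site and applies a fixed sequence of steps, one per action, using the matrix selected by that action. It outputs a function of the final site with values in $[-1,1]$. We identify a program with its expected output, as a function of the actions.

Let $\PP_\ell$ be the convex hull of all products of programs run on consecutive blocks that partition $\{1,\dots,\ell\}$. This set is symmetric and bounded by $1$. Ignored actions can be inserted anywhere, using identity steps. The set contains every monomial $\prod_{t\in I}a_t$, since one step can move to a uniform site in the half selected by $a_t$. It follows that
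\[
\J=\{J_F:F\in\PP_\ell,\ \ell\ge1\}
\]
is convex, symmetric and closed under multiplication. It contains $1$ and $z$, and its members are bounded by $1$ on $[-1,1]$.

\begin{lem}\label{lem:encode}
For $m\le H/2$, every $F\in\PP_m$ is encoded by a pair satisfying \eqref{C} with $C=4W$.
\end{lem}

\begin{proof}
The state holds the time, a component of the convex combination, a site and a sign. The component is drawn once, at the start. The initial sign is independent of the rest and has mean $\zeta/2$. At the end of each block, we multiply the sign by a random sign whose mean is the program's output, and redraw the site uniformly. The final sign selects the absorbing state. Its mean is $\zeta F(a)/2$, as required.

Under $\pi_0$, given the time and the component, the site is uniform. The initial sign is independent of all later randomness, so each pair of site and sign has conditional probability at least $1/(4W)$. No policy affects the time or the component. Each absorbing state is reached under $\pi_0$ with probability at least $1/4$. So all state ratios are at most $4W$.
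\end{proof}

\subsection{An Exponentially Sensitive Program}

\begin{lem}\label{lem:pump}
Let $W=36D+2$ and $z_0\in(1/4,1/2)$. The closure of $\J$ under pointwise convergence on $[1/4,1/2]$ contains a differentiable function $f$ with $f'(z_0)\ge1.2^D/8$.
\end{lem}

\begin{proof}
At action mean $z$, a step acts as the matrix $\frac{1+z}2M^++\frac{1-z}2M^-$. Call a matrix-valued function on $[1/4,1/2]$ \emph{available} if it lies in the pointwise closure of the products of such matrices. Available maps are closed under products, under pointwise limits, and under extension by the identity to new sites.

A \emph{redistribution} on a set of sites collects the mass in that set and spreads it according to a positive distribution, which may depend on $z$. We use the following rule. Suppose several available redistributions preserve one positive distribution $\nu$, and their sets overlap so as to connect their union. Their product is then primitive on the union, so its powers converge. Hence redistribution on the union according to $\nu$ is available.

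Give each site an integer \emph{height} $h$ and the \emph{weight} $\varrho^h$, where $\varrho=(1+z)/(1-z)\ge5/3$. To \emph{pool} a set is to redistribute on it in proportion to weight. Pooling two sites of equal height takes one step. So does pooling two sites of adjacent heights: action $+1$ sends both to the higher site, and action $-1$ sends both to the lower. By the rule, we can pool any set whose heights form an interval.

A \emph{pump with odds $t(z)>0$} is an available redistribution on $Z\cup Z'$, in proportion to weight on $Z$ and to $t$ times weight on $Z'$. Here $Z$ and $Z'$ are disjoint and have the same multiset of heights, which consists of $0,\dots,h$, each appearing once or twice. We construct by induction a pump on $36D+2$ sites with $t(z_0)=1$ and $t'(z_0)\ge1.2^D/4$.

For $D=0$, take $Z=\{-1\}$ and $Z'=\{+1\}$, both at height $0$. First move to the site $a_1$. Then multiply the site by a random sign of mean $(a_2-z_0)/2$. Both are valid steps. The final site has mean $z(z-z_0)/2$, so $t(z_0)=1$ and $t'(z_0)=z_0\ge1/4$.

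Given a pump, add sets $X,X'$, each with one site at every height $h+1,\dots,h+6$. Also add sets $Y,Y'$, each with one site at every height $h+1,\dots,h+12$. This adds $36$ sites. In units of the weight of $Z$, let $x$ be the weight of $X\cup X'$ and $y$ the weight of $Y$. The weight of $Z$ is at most $5\varrho^h$, that of $Z\cup X$ is at most $5\varrho^{h+6}$, and $\varrho^6\ge20$. Hence
\[
x\ge2,\qquad y\ge4(1+x/2).
\]
By the rule, the following two redistributions are available.
\begin{itemize}
\item $M_1$ acts on $Y,\ Z,\ Z',\ X\cup X'$ in proportions $y:1:t:tx$. It combines the pump with pooling $Y\cup Z$ and pooling $Z'\cup X\cup X'$.
\item $M_2$ acts on $X\cup X',\ Z,\ Z',\ Y'$ in proportions $x:1:t:ty$. It combines the pump with pooling $X\cup X'\cup Z$ and pooling $Z'\cup Y'$.
\end{itemize}
The product $M_1M_2$ is primitive, so its powers converge to redistribution according to its invariant law $\nu$. Let $O=Z\cup Z'\cup X\cup X'$. Since $M_2$ is applied last, $\nu(Y')/\nu(O)=ty/(1+t+x)$. Since $M_2$ leaves $Y$ untouched, $\nu(Y)=(\nu M_1)(Y)$, which gives $\nu(Y)/\nu(O)=y/(1+t+tx)$.

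After this redistribution, pool $O$. Then pool $Z\cup X\cup Y$ and $Z'\cup X'\cup Y'$ separately. The result is a pump on these two halves, with odds
\[
\tilde t=\frac{\frac12+ty/(1+t+x)}{\frac12+y/(1+t+tx)}.
\]
When $t=1$, this equals $1$ for all $x$ and $y$. So $\tilde t(z_0)=1$, and the dependence of $x$ and $y$ on $z$ does not contribute to the derivative at $z_0$:
\[
\tilde t\,'(z_0)=\frac{2(1+x)}{2+x}\cdot\frac{y}{y+1+x/2}\cdot t'(z_0)\ge\frac32\cdot\frac45\cdot t'(z_0).
\]
This completes the induction. Finally, output $-1$ on the first half and $+1$ on the second. This gives $f=(t-1)/(t+1)$, and $f'(z_0)=t'(z_0)/2$.
\end{proof}

\subsection{Hiding the Low-Degree Terms}

\begin{lem}\label{lem:flat}
Let $W=36D+2$ and $\delta=17\cdot1.2^{-D}$. There is a real polynomial $\psi$ with $\psi(0)=0$ and $\psi(1/2)\ge1-3e^{-1/(16\delta)}$, such that $\psi^k\in\J$ for all sufficiently large $k$.
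\end{lem}

\begin{proof}
Let $\Omega=\{z\in\mathbb C:|J(z)|\le1\text{ for all }J\in\J\}$, which contains $[-1,1]$. Suppose $\Omega$ contained the disc of radius $\delta$ about some $z_0\in(1/4,1/2)$. By Cauchy's estimate, all members of $\J$, and hence their pointwise limits, would be $(2/\delta)$-Lipschitz near $z_0$. This contradicts Lemma~\ref{lem:pump}.

We can therefore choose finitely many points $z_i$ and polynomials $J_i\in\J$ with $|J_i(z_i)|>1$, such that every point of $[1/4,1/2]$ is within $2\delta$ of some $z_i$. Replacing each $J_i$ by a power, we may assume $|J_i(z_i)|\ge2$. Add $J_0(z)=z$ to the list, and put
\[
E=\{z:\max_i|J_i(z)|\le1\}\supseteq\Omega,\qquad U=\{z:\max_i|J_i(z)|<2\}.
\]
By the maximum principle, the compact set $E$ has connected complement, and each component of the bounded open set $U$ is simply connected.

Let $U_0$ be the component containing $[-1,1]$. Let $\chi$ map $U_0$ conformally onto the unit disc, with $\chi(0)=0$ and $\chi'(0)>0$. Since $U_0$ is symmetric under conjugation, $\chi$ is real and increasing on $[-1,1]$. No $z_i$ lies in $U$, so Koebe's quarter theorem gives, for $z\in[1/4,1/2]$,
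\[
\frac{\chi'(z)}{1-\chi(z)^2}\ge\frac1{4\,\mathrm{dist}(z,\partial U_0)}\ge\frac1{8\delta}.
\]
Integrating, we get $\chi(1/2)\ge\tanh(1/(32\delta))\ge1-2e^{-1/(16\delta)}$.

Extend $\chi$ by zero to the other components of $U$. It is analytic near $E$, and $\max_E|\chi|<1$. By Runge's theorem, it is a uniform limit of polynomials on $E$. Take a close enough approximation, average it with its conjugate polynomial, and subtract its value at $0$. This gives a real $\psi$ with $\psi(0)=0$, $\max_E|\psi|<1$ and the stated bound at $1/2$.

On $\mathbb C[z]$, define $\|p\|_\J=\inf\{\sum_j|c_j|:p=\sum_jc_jJ_j,\ J_j\in\J\}$, where the sums are finite. This is finite, submultiplicative and at least $\max_{[-1,1]}|p|$, so the completion is a commutative unital Banach algebra. Each character of this algebra acts on polynomials by evaluation at a point. That point lies in $\Omega$, because characters have norm one. Gelfand's spectral radius formula gives
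\[
\lim_k\|\psi^k\|_\J^{1/k}\le\max_\Omega|\psi|<1.
\]
So for large $k$ we can write $\psi^k=\sum_jc_jJ_j$ with $\sum_j|c_j|\le1$. Replacing each $c_j$ by its real part shows that $\psi^k\in\J$.
\end{proof}

A zero of order $k$ in $J_F$ only says that the coefficients $\hat F_I$ of each degree below $k$ sum to zero. We need each of them to vanish.

\begin{lem}\label{lem:ramsey}
Suppose $J\in\J$ is divisible by $z^k$ and $J(1/2)>\theta>0$. Then for some $\ell$ there is an $F\in\PP_\ell$ with $J_F(1/2)>\theta$ and $\hat F_I=0$ for all $|I|<k$.
\end{lem}

\begin{proof}
Suppose not. For each $\ell$, the gauge of $\PP_\ell$ is a norm on the functions of $\ell$ actions. On the subspace where $\hat F_I=0$ for all $|I|<k$, the functional $F\mapsto J_F(1/2)$ has norm at most $\theta$. By the Hahn--Banach theorem, there are numbers $c_I$ such that
\begin{equation}\label{eq:hb}
\Big|J_F(1/2)-\sum_{|I|<k}c_I\hat F_I\Big|\le\theta\qquad\text{for all }F\in\PP_\ell.
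\end{equation}
Taking $F$ to be a monomial shows that $|c_I|\le2$.

Write $J=J_{F_0}$ with $F_0\in\PP_{\ell_0}$, and fix $\alpha>0$. Color each set $I$ with $|I|<k$ by $\lfloor c_I/\alpha\rfloor$. The number of colors does not depend on $\ell$. By Ramsey's theorem for hypergraphs, if $\ell$ is large there are $\ell_0$ positions among which the color of $I$ depends only on $|I|$.

Let $F\in\PP_\ell$ be $F_0$ applied to these positions. Its coefficients of each degree below $k$ sum to zero, and each has absolute value at most $1$. Hence $|\sum_{|I|<k}c_I\hat F_I|\le\alpha2^{\ell_0}$. By \eqref{eq:hb}, $J(1/2)\le\theta+\alpha2^{\ell_0}$, which is false for small $\alpha$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $D=\lfloor(C/4-2)/36\rfloor$ and $W=36D+2$, so that $4W\le C$. Take $\delta$ and $\psi$ from Lemma~\ref{lem:flat}, and let
\[
k=\big\lfloor\tfrac18e^{1/(16\delta)}\log(1/\eps)\big\rfloor.
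\]
For $C\ge C_0$ and $\eps\le\eps_0(C)$, we have $\psi^k\in\J$ and
\[
\psi(1/2)^k\ge\exp\big(-4ke^{-1/(16\delta)}\big)\ge\sqrt\eps>8\eps.
\]
Lemma~\ref{lem:ramsey} gives an $F\in\PP_\ell$ with $J_F(1/2)>8\eps$ and no terms of degree below $k$. The length $\ell$ does not depend on $H$.

Let $b=\lfloor H/(2\ell)\rfloor$, and divide $\ell b$ actions into $\ell$ consecutive groups of size $b$. Let $\tilde F$ be the average of $F$ over all ways of reading one action from each group. Then $\tilde F\in\PP_{\ell b}$ and $J_{\tilde F}=J_F$, while
\[
\E_{\pi_0}\tilde F^2=\sum_I\hat F_I^2\,b^{-|I|}\le b^{-k}.
\]
By Lemmas~\ref{lem:hide} and~\ref{lem:encode}, at least $b^k/4$ trajectories are needed. For large $H$ this exceeds $H^{k-1}$. Since $1/\delta=e^{\Omega(C)}$, we have $k-1\ge\exp(\exp(cC))\log(1/\eps)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{pro:needed}]
Let $m$ be the largest multiple of $4$ with $m\le H/2$, and assume $m\ge400$.

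(a) Let the target always choose $+1$, and let $F=\prod_{t\le m}(1+a_t)/2$. This is an average of monomials, so it lies in $\PP_m$ with $W=2$. We have $\E_\pi F=1$ and $\E_{\pi_0}F^2=2^{-m}$. Now apply Lemmas~\ref{lem:hide} and~\ref{lem:encode}.

(b) Use the policies of Theorem~\ref{thm:lower}. The state is the time together with a position on the circle $\mathbb Z/4m\mathbb Z$, and each action is added to the position. Let $v=1$ on $[0,m/4)$, let $v=-1$ on the opposite arc $[2m,9m/4)$, and let $v=0$ elsewhere. The initial position has law $(1+\zeta v(x)/2)/(4m)$. From the final position $x$, move to $\oplus$ with probability $(1+v(x-m/2))/2$. With $S=\sum_ta_t$, this pair encodes
\[
F(a)=\frac1{4m}\sum_xv(x)\,v(x+S-m/2)=\frac18\Big(1-\frac{4|S-m/2|}m\Big)_+.
\]
Under $\pi$ and under $\pi_0$, the law of the position at each time is between $1/2$ and $3/2$ times uniform. Each absorbing state is reached with probability in $[1/4,3/4]$. Hence $1/3\le d_\pi/\mu\le3$.

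Since $\E_\pi|S-m/2|\le\sqrt m$, we have $\E_\pi F\ge1/10$. By Hoeffding's inequality, $\E_{\pi_0}F^2\le\Pr_{\pi_0}(S>m/4)\le e^{-m/32}$. Lemma~\ref{lem:hide} completes the proof.
\end{proof}

\end{document}
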